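# How Many Projections Does RAPTT Need? Conditional Power Uniformly over All Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPTT compares the means of two normal populations with a common covariance matrix. It averages the p-values of Hotelling tests on $m$ projections from dimension $p$ to dimension $k$. We study its power given the projections, with no restriction on the covariance matrix.

Let $k$ and both sample sizes be proportional to the total sample size $n$, let $p/n\to\infty$, and calibrate the test by rotation. One draw of $m\ge Cp$ Haar projections then gives, with high probability, a test that is uniformly consistent down to the detection boundary of an oracle ridge test. The oracle knows the covariance and uses a fixed fraction of $k$ degrees of freedom. Our boundary has one additional term, which is immaterial when $p=O(n^2)$. No list of $m\le cp$ projections achieves this, however it is designed. One-permutation projections fail for every subexponential $m$.

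The analysis rests on a sharp law. In the worst case over all alternatives, the $N$th weakest Haar projection is asymptotically worth a fresh projection of dimension $k/(1+\sqrt{p/N})^2$. This holds when $N$ is proportional to $p$, $N/m$ is bounded away from one, and $\log(m/N)=o(k)$.

## 1 Introduction

Suppose that independent samples of sizes $n_1$ and $n_2$ are drawn from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite and unknown. Put $\delta=\mu_1-\mu_2$, $n=n_1+n_2-2$ and $\kappa=n_1n_2/(n_1+n_2)$. The problem is to test

$$
\mathbf H_0:\delta=0\qquad\text{against}\qquad \mathbf H_1:\delta\ne0 .
$$

For $p>n$ the pooled covariance matrix $S$ cannot be inverted. Bai and Saranadasa (1996) and Chen and Qin (2010) therefore used Euclidean distance, while Chen et al. (2011) and Li et al. (2020) added a ridge to $S$. Lopes et al. (2011) applied Hotelling's test after projecting the data by a random $p\times k$ matrix $R$. The power of that test is governed by

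$$
\Delta_R=\delta'R(R'\Sigma R)^{-1}R'\delta .
$$

Its verdict depends on which $R$ was drawn. To reduce this dependence, Srivastava, Li and Ruppert (2016) introduced RAPTT, which averages the p-values from $m$ projections. They advised a large $m$ without quantifying it. Their consistency theorem takes $m$ fixed and assumes that a single projection is already consistent. Ouyang et al. (2026) give a result of the same kind for a Cauchy combination. The null distribution of the average p-value has since been shown to depend on $\Sigma$ (P-RAPTT, 2026), so it must be calibrated, for example by permutation (see also Thulin, 2014) or by rotation (Langsrud, 2005).

These power results fix the alternative before the projections are drawn. But the projections are ancillary. Once they have been drawn, or fixed by a protocol or a software seed, they define one particular test with its own power function. We ask how large $m$ must be for that test to have no blind spots, and what it can then detect.

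About $p/k$ projections suffice to span the sample space, while $\Sigma$ has about $p^2/2$ free parameters. The answer lies between these counts: the required order is $p$. With that many Haar projections, RAPTT can also detect much weaker signals than a single projection. For $\Sigma=I$ and $n\ll p=O(n^2)$, the squared length of the detectable signal falls from order $p/n^{3/2}$ to order $\sqrt p/n$.

The closest earlier results concern one matrix $\Sigma$ chosen in advance. In that setting a random projection is known to act like a ridge penalty (Dereziński et al., 2020; Dereziński and Rebrova, 2022; LeJeune et al., 2024). Lists in which most members work for every input are known for exact rank (Guruswami and Kopparty, 2016) and for norms (Cherapanamjeri and Nelson, 2020). Related geometry occurs in column-wise sketching of low-rank matrices (Srinivasa et al., 2019). We know of no earlier result that controls $\Delta_R$ at the ridge level simultaneously for all $(\delta,\Sigma)$.

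Our main tool is the comparison inequality of Gordon (1985, 1988). Its use in both directions through convexity follows Thrampoulidis et al. (2015). A version for several independent matrices appears in Akhtiamov et al. (2024).

Section 2 introduces a scale for the value of a projection. Section 3 gives the theorem on conditional power. Section 4 contains the sharp law and the lower bounds for other lists, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Effective Dimension of a Projection

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. An *alternative* is a pair $(\delta,\Sigma)$ with $\delta\ne0$ and $\Sigma$ positive definite.

**Assumption 1.** *The matrices $R_1,\dots,R_m$ are $p\times k$, have rank $k$, and are independent of the data. Here $2\le k<\min(n,p)$.*

Only the column spaces matter. A *Haar list* has independent, uniformly distributed column spaces.

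For $0<d<p$, let $\lambda_d>0$ solve $\operatorname{tr}\{\Sigma(\Sigma+\lambda_dI)^{-1}\}=d$, and put

$$
G_d=\Sigma(\Sigma+\lambda_dI)^{-1},\qquad \Delta(d)=\delta'(\Sigma+\lambda_dI)^{-1}\delta .
$$

Thus $\Delta(d)$ is the squared ridge distance with $d$ degrees of freedom. It increases continuously and strictly from $\Delta(0)=0$ to $\Delta(p)=\delta'\Sigma^{-1}\delta$. We define the *effective dimension* $D_R\in[0,p]$ of a projection at $(\delta,\Sigma)$ by

$$
\Delta_R=\Delta(D_R).
$$

The name is justified by the following finite-sample form of the known ridge equivalence.

**Theorem 1.** *Fix an alternative, and let $R$ be a Haar projection of dimension $k<p$. For every $t>0$,*

$$
P\Big(\big|\sqrt{D_R}-\sqrt k\big|>3+t\Big)\le2e^{-t^2/2}.
$$

A fresh projection therefore has effective dimension $k+O_P(\sqrt k)$, whatever $p$, $\delta$ and $\Sigma$ may be. We abbreviate $\Delta_j=\Delta_{R_j}$ and $D_j=D_{R_j}$.

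## 3 RAPTT with a Fixed List of Projections

Orthogonal contrasts reduce the data to an $(n+1)\times p$ matrix $W$ with independent normal rows of covariance $\Sigma$. The first row is $\kappa^{1/2}(\overline X-\overline Y)'$. The other rows have mean zero and cross-product matrix $nS$.

Let $H_j$ be the orthogonal projector onto the column space of $WR_j$. Let $F$ be the distribution function of $\mathrm{Beta}(k/2,(n+1-k)/2)$. For a unit vector $v\in\mathbb R^{n+1}$ put

$$
\bar\theta(v)=\frac1m\sum_{j=1}^m\{1-F(v'H_jv)\}.
$$

If $e$ is the first coordinate vector, then $e'H_je=T_j^2/(n+T_j^2)$, where $T_j^2$ is the $j$th projected Hotelling statistic. Hence $\bar\theta(e)$ is the RAPTT statistic. With $v$ uniform on the sphere, the rotation test rejects when

$$
\hat\pi=P_v\{\bar\theta(v)\le\bar\theta(e)\mid W\}\le\alpha. \tag{1}
$$

Under $\mathbf H_0$ the law of $W$ is invariant under left multiplication by orthogonal matrices. So (1) has level $\alpha$ for every list, every $\Sigma$ and all sample sizes. We treat the integral $\hat\pi$ as exactly computed.

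**Assumption 2.** *As $n\to\infty$, the ratios $n_1/n$ and $k/n$ have limits in $(0,1)$, and $p/n\to\infty$.*

Fix $\alpha,\gamma\in(0,1)$, and let $\rho_n\to\infty$ arbitrarily slowly. Let $\mathcal A_n$ consist of all alternatives that satisfy

$$
n\,\Delta(\gamma k)\ \ge\ \rho_n\big(1+\|G_{\gamma k}\|_F\big). \tag{2}
$$

This is a condition on signal strength, and every covariance matrix occurs in $\mathcal A_n$. The least conditional power is

$$
\beta_n=\inf_{(\delta,\Sigma)\in\mathcal A_n}P_{\delta,\Sigma}(\hat\pi\le\alpha\mid R_1,\dots,R_m).
$$

Srivastava et al. (2016) also proposed *one-permutation projections*. The variables are randomly permuted and cut into $k$ blocks of equal size. Each block is then summed with independent, identically distributed, absolutely continuous weights. For these projections we assume that $k$ divides $p$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

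*(a) For a Haar list with*

$$
\liminf\frac mp>\frac{2\gamma}{\alpha(1-\sqrt\gamma)^2},
$$

*we have $\beta_n\to1$ in probability.*

*(b) If $\limsup m/p<\gamma$, then for all large $n$ every list has $\beta_n\le\alpha$.*

*(c) For independent one-permutation projections with $\log m=o(n)$, we have $P(\beta_n\le\alpha)\to1$.*

Parts (a) and (b) identify $p$ as the necessary and sufficient order of $m$. Averaging (a) over the list also gives unconditional uniform consistency on $\mathcal A_n$.

The alternatives behind (b) depend on the list. There is therefore no conflict with consistency, for fixed $m$, against sufficiently strong alternatives specified in advance.

## 4 Choice of $m$ and $R$

### 4.1 Choice of $m$

At each alternative, order the effective dimensions as $D_{(1)}\le\dots\le D_{(m)}$. The next theorem does not use Assumption 2.

**Theorem 3.** *Consider a Haar list. Let $1\le N\le m$ and $t>0$, and put*

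$$
s=\sqrt{2+2\log(m/N)+2t/N}.
$$

*(a) With probability at least $1-\exp(-t)$, simultaneously for all alternatives,*

$$
\sqrt{D_{(N)}}\ \ge\ \frac{\sqrt k-1-s}{1+\sqrt{p/N}}-2 .
$$

*(b) If $N>p$, then with probability at least $1-\exp(-t)$, simultaneously for all alternatives,*

$$
\sqrt{D_{(m+1-N)}}\ \le\ \frac{\sqrt k+5+s}{1-\sqrt{p/N}} .
$$

Both bounds are asymptotically attained.

**Theorem 4.** *Consider a Haar list. Suppose that $k\to\infty$, $p/k\to\infty$, $N/p\to\nu\in(0,\infty)$, $\limsup N/m<1$ and $\log(m/N)=o(k)$. Then, in probability,*

$$
\inf_{\delta,\Sigma}\frac{D_{(N)}}k\to\frac1{(1+\nu^{-1/2})^2}.
$$

*If $\nu>1$, then also*

$$
\sup_{\delta,\Sigma}\frac{D_{(m+1-N)}}k\to\frac1{(1-\nu^{-1/2})^2}.
$$

*Each limit is approached to within any fixed error by taking $\delta$ to be a coordinate vector and $\Sigma$ to have bounded condition number.*

Equivalently, in a sufficiently long list the number of projections that one alternative can push below effective dimension $\gamma k$ is asymptotically

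$$
\frac{\gamma}{(1-\sqrt\gamma)^2}\;p .
$$

This number does not grow with $m$, as long as $\log(m/p)=o(k)$.

For $m$ proportional to $p$, the worst-case median of the $D_j$ is asymptotically $k/(1+\sqrt{2p/m})^2$. In the colon tissue analysis of Srivastava et al. (2016), $p=2000$ and $m=5000$, and this limiting formula gives $0.28k$.

Theorem 3 also bounds the averaged inverse used by Marzetta et al. (2011). Suppose that the right side of (a) equals $\sqrt d>0$. On the event in (a), every positive definite $\Sigma$ satisfies

$$
\frac1m\sum_{j=1}^mR_j(R_j'\Sigma R_j)^{-1}R_j'\ \succeq\ \Big(1-\frac Nm\Big)(\Sigma+\lambda_dI)^{-1}.
$$

### 4.2 Choice of $R$

Let $U$ be a subspace of dimension at most $q<p$, with projector $\Pi_U$. Let $\delta\perp U$ be a unit vector and put $\Sigma_M=I+M\Pi_U$. Then $\Delta(d)=1/(1+\lambda_d)$ and $d\le q+(p-q)/(1+\lambda_d)$. Consequently

$$
\Delta(d)\ge\frac{d-q}{p-q}\qquad\text{for every }M>0. \tag{3}
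$$

We call a list *blind at rank $q$* if, for some such $U$ and $\delta$, we have $\max_j\Delta_j\to0$ as $M\to\infty$. In that case $q$ strong factors hide the signal from every projection, although the signal is orthogonal to the factors. By (3), such a list has $\inf_{\delta,\Sigma}D_{(m)}\le q$.

**Theorem 5.** *Let Assumption 1 hold, and let $1\le q<p$ be an integer.*

*(a) Every list with $m\le q\lfloor(p-1)/k\rfloor$ is blind at rank $q$.*

*(b) If $q<k$, a list of one-permutation projections is blind at rank $q$ with probability at least $1-m\exp\{-q^2/(4k)\}$. Here $U$ and $\delta$ can be chosen before the list is drawn.*

Suppose that $p/k\to\infty$, $km/p\to\infty$ and $m/p\to0$. By (a), no list can guarantee its best member an effective dimension above $(1+o(1))km/p$. By Theorem 3(a) with $N=t=m$, a Haar list guarantees $(1-o(1))km/p$ with high probability. In this range, Haar lists are therefore asymptotically optimal for this criterion among all designs.

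Part (b) is a birthday effect, familiar from lower bounds for sparse embeddings (Nelson and Nguyen, 2013). The two kinds of projection performed similarly in the simulations of Srivastava et al. (2016), but their worst cases are very different.

### 4.3 On Condition (2)

An oracle who knew $\Sigma$ could use the ridge statistic

$$
\kappa(\overline X-\overline Y)'(\Sigma+\lambda_dI)^{-1}(\overline X-\overline Y).
$$

Its null standard deviation is $\sqrt2\|G_d\|_F$, and the alternative shifts its mean by $\kappa\Delta(d)$. Apart from the term 1, condition (2) says that the ratio of the shift to the standard deviation diverges at $d=\gamma k$. This is what we mean by the oracle's detection boundary. Since $\|G_d\|_F\ge d/\sqrt p$, the term 1 is immaterial when $p=O(n^2)$.

Because $\|G_d\|_F\le\sqrt d$, condition (2) covers all sequences with $\sqrt n\,\Delta(\gamma k)\to\infty$. This is the scale on which a single projection works.

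If $\|\Sigma\|\le\operatorname{tr}\Sigma/(2k)$, then $\lambda_{\gamma k}\ge\|\Sigma\|$, and so

$$
\frac{\Delta(\gamma k)}{\|G_{\gamma k}\|_F}\ge\frac{|\delta|^2}{2\|\Sigma\|_F}.
$$

For these covariances and $p=O(n^2)$, RAPTT thus reaches the Bai–Saranadasa boundary $n|\delta|^2/\|\Sigma\|_F\to\infty$.

Finally, for $\Sigma=I$, condition (2) reads $n|\delta|^2\gg\sqrt p+p/n$. A single projection requires $n|\delta|^2\gg p/\sqrt n$.

## 5 Conclusion

Under Assumption 2, order $p$ projections are necessary and sufficient for rotation-calibrated RAPTT to be conditionally and uniformly consistent on the class (2). The worst-case effect of fixing a Haar list is described by the two edges of the Marchenko–Pastur law.

The constants in Theorem 2(a) and (b) do not match. We also do not know whether a designed list can improve on the limits in Theorem 4 when $m$ is proportional to $p$. Theorem 2 requires normal data. Theorems 1, 3, 4 and 5 are geometric statements and do not involve the distribution of the data.

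## Appendix

We represent a Haar list by independent $p\times k$ standard Gaussian matrices $\Omega_j$. We use four standard facts.

**(F1)** If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le1$. Each of the events $f-Ef\ge t$ and $f-Ef\le-t$ has probability at most $\exp(-t^2/2)$.

**(F2)** A $p\times N$ standard Gaussian matrix $\Gamma$ has $E\|\Gamma\|\le\sqrt N+\sqrt p$. If $N\ge p$, its least singular value has $Es_{\min}(\Gamma)\ge\sqrt N-\sqrt p$ (Davidson and Szarek, 2001).

**(F3)** Let $X_{il}$ and $Y_{il}$ be finite centered Gaussian arrays. Suppose that $EX_{il}X_{i'l'}\ge EY_{il}Y_{i'l'}$, with equality whenever $i=i'$. Then $E\min_i\max_lX_{il}\ge E\min_i\max_lY_{il}$ (Gordon, 1985).

**(F4)** If $N/p\to\nu$, the spectral distribution of $\Gamma\Gamma'/N$ converges in probability. The limit has a positive density between $(1-\nu^{-1/2})^2$ and $(1+\nu^{-1/2})^2$ (Marchenko and Pastur, 1967).

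Theorem 2 is proved last.

**Lemma 1.** *For each alternative and each $0<d<p$, there are a compact set $K$ of unit vectors in $\mathbb R^p$ and a unit vector $\bar y$ with the following properties.*

*(a) $D_R\le d$ if and only if $R'b=0$ for some $b\in K$.*

*(b) If $D_R>d$, some unit vector $a$ satisfies $b'Ra<0$ for all $b\in K$.*

*(c) For every $g\in\mathbb R^p$,*

$$
\Big|\max_{b\in K}g'b-\sqrt{g'G_dg}\Big|\le2|\bar y'g| .
$$

**Proof.** Rescaling $\Sigma$ changes neither $D_R$ nor $G_d$, so assume $\lambda_d=1$. Define

$$
\mathcal C=\{b:(\delta-b)'\Sigma^{-1}(\delta-b)\le\Delta(d)\}.
$$

Put $y=(\Sigma+I)^{-1}\delta$, $\bar y=y/|y|$ and $z=b-y$. Then $\delta-b=\Sigma y-z$ and $\Delta(d)=y'\Sigma y+|y|^2$. Since $G_d^{-1}=I+\Sigma^{-1}$, expansion gives

$$
\mathcal C=\{b=y+z:\ z'G_d^{-1}z\le|b|^2\}. \tag{4}
$$

On $\mathcal C$ we thus have $|z|\le|b|$, and hence $|y|\le2|b|$. In particular $0\notin\mathcal C$. Let $K=\{b/|b|:b\in\mathcal C\}$.

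Part (a) follows from the least squares identity

$$
\Delta_R=\min\{(\delta-b)'\Sigma^{-1}(\delta-b):R'b=0\}. \tag{5}
$$

If $D_R>d$, the compact convex set $R'\mathcal C$ misses the origin, and separation gives (b).

By (4), every $b\in\mathcal C$ satisfies

$$
g'b\le g'y+|b|\sqrt{g'G_dg}.
$$

For $g\ne0$, equality is attained at $z=\tau G_dg/\sqrt{g'G_dg}$, where $\tau>0$ solves $\tau=|y+z|$. Such a $\tau$ exists because $y\ne0$ and $\|G_d\|<1$, and the resulting $b$ lies in $\mathcal C$. Dividing by $|b|$ and using $|y|\le2|b|$ proves (c). $\square$

**Lemma 2.** *Consider indices $(b_j,a_j,\tau_j)_{j\in J}$, where $b_j\in\mathbb R^p$ and $a_j\in\mathbb R^k$ are unit vectors, $\tau_j\ge0$ and $\sum_j\tau_j^2=1$. With independent standard Gaussian $\zeta_j\in\mathbb R$, $g_j\in\mathbb R^p$ and $h_j\in\mathbb R^k$, put*

$$
X=\sum_{j\in J}\tau_j(b_j'\Omega_ja_j+\zeta_j),\qquad Y=\sum_{j\in J}\tau_j(g_j'b_j+h_j'a_j).
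$$

*Let $\mathcal T$ be a family of nonempty compact sets of indices. Suppose that on each member either $(a_j)$ or $(b_j)$ is constant. Then*

$$
E\inf_{T\in\mathcal T}\max_TX\ \ge\ E\inf_{T\in\mathcal T}\max_TY .
$$

**Proof.** For two indices, the covariance of $X$ minus that of $Y$ is

$$
\sum_j\tau_j\tilde\tau_j(1-b_j'\tilde b_j)(1-a_j'\tilde a_j)\ge0 .
$$

It vanishes within each $T$. So (F3) gives the result for finitely many finite sets.

In general, approximate each $T$ by finite subsets. Then exhaust a countable subfamily of $\mathcal T$ that is dense in the Hausdorff metric. The processes are continuous and have integrable suprema of absolute values, so dominated convergence applies. $\square$

**Proof of Theorem 1.** We may assume that the values of $d$ below lie in $(0,p)$, since otherwise the corresponding tail is empty. By (F1) and Lemma 1(c),

$$
\sqrt k-1\le E|h_1|\le\sqrt k,\qquad \sqrt d-3\le E\max_{b\in K}g_1'b\le\sqrt d+2 .
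$$

First take $\sqrt d=\sqrt k-3-t$. Lemma 2 with one matrix gives $E\min_{b\in K}\max_{|a|=1}b'\Omega_1a\ge t$. The quantity under the expectation vanishes if $D_R\le d$.

Next take $\sqrt d=\sqrt k+3+t$. Lemma 2 gives $E\min_{|a|=1}\max_{b\in K}b'\Omega_1a\ge t$. The quantity under the expectation is negative if $D_R>d$.

Both quantities are 1-Lipschitz in $\Omega_1$, so (F1) completes the proof. $\square$

**Proof of Theorem 3.** In each part let $\sqrt d$ be the stated bound. We may assume that it lies in $(0,\sqrt p)$. Fix $J\subset\{1,\dots,m\}$ with $|J|=N$, and let $\Gamma$ have columns $g_j$, $j\in J$. Below, $K$ ranges over the sets given by Lemma 1 as the alternative varies.

*Part (a).* Put

$$
L_J=\inf_K\ \inf_{b_j\in K}\ \max_{|a_j|=1}\ N^{-1/2}\sum_{j\in J}b_j'\Omega_ja_j .
$$

If some alternative has $D_j\le d$ for all $j\in J$, then $L_J=0$.

By Lemma 1(c) and the Cauchy–Schwarz inequality, any $b_j\in K$ satisfy

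$$
-N^{-1/2}\sum_jg_j'b_j\le\sqrt{\operatorname{tr}(G_d\Gamma\Gamma')}+2|\Gamma'\bar y|\le(\sqrt d+2)\|\Gamma\|.
$$

The last bound does not involve the alternative. Apply Lemma 2 with $\tau_j=N^{-1/2}$. The terms $\zeta_j$ then have no effect on the expectation, and (F2) gives

$$
EL_J\ge\sqrt N(\sqrt k-1)-(\sqrt d+2)(\sqrt N+\sqrt p)=s\sqrt N .
$$

*Part (b).* Now put

$$
L_J=\inf_K\ \inf_{|a_j|=1}\ \max_{b_j\in K,\ \tau}\ \sum_{j\in J}\tau_jb_j'\Omega_ja_j ,
$$

where $\tau$ ranges over nonnegative unit vectors. If some alternative has $D_j>d$ for all $j\in J$, then $L_J\le0$ by Lemma 1(b).

In the process $Y$, let $b_j$ maximize $g_j'b$ over $K$, and take $\tau_j$ proportional to $\sqrt{g_j'G_dg_j}$. By Lemma 1(c), the resulting value is at least

$$
\sqrt d\,s_{\min}(\Gamma)-2\|\Gamma\|-\Big(\sum_j|h_j|^2\Big)^{1/2}.
$$

Also $\sum_j\tau_j\zeta_j\le(\sum_j\zeta_j^2)^{1/2}$. Hence Lemma 2 and (F2) give

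$$
EL_J\ge\sqrt d(\sqrt N-\sqrt p)-2(\sqrt N+\sqrt p)-\sqrt{Nk}-\sqrt N\ge s\sqrt N .
$$

In both parts $L_J$ is 1-Lipschitz in $(\Omega_j)_{j\in J}$. By (F1), the probability that $L_J\le0$ for some $J$ is at most

$$
\binom mN\exp(-Ns^2/2)\le\exp(-t). \qquad\square
$$

**Proof of Theorem 4.** Theorem 3 with $t=N$ gives one inequality in each limit, because then $s=o(\sqrt k)$.

For the reverse inequalities, take $\nu'>\nu$ so close to $\nu$ that $N'=\lfloor\nu'p\rfloor\le m$ eventually. Let $\delta$ be the first coordinate vector in $\mathbb R^p$. For $j\le N'$, rotate $\Omega_j$ on the right, using only its first row, into the form

$$
\begin{pmatrix}\chi_j&0\\ g_j&\Xi_j\end{pmatrix}.
$$

Here $\chi_j^2$ is chi-squared with $k$ degrees of freedom. The vector $g_j\in\mathbb R^{p-1}$ and the $(p-1)\times(k-1)$ matrix $\Xi_j$ are standard Gaussian. All these quantities are independent. Let $\Gamma=[g_1,\dots,g_{N'}]$.

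Fix small $\eta,\varepsilon>0$ and put $r=\lfloor\eta p\rfloor$. Let $\Pi$ project onto the eigenvectors for either the $r$ largest or the $r$ smallest eigenvalues of $\Gamma\Gamma'$. Set

$$
\Sigma=\varepsilon I+(0\oplus\Pi).
$$

Its condition number is $1+1/\varepsilon$, and $\operatorname{tr}\Sigma=r+\varepsilon p$. Moreover $\Delta(d)=1/(\varepsilon+\lambda_d)$, and all eigenvalues lie in $[\varepsilon,1+\varepsilon]$. The equation for $\lambda_d$ therefore gives

$$
\frac1{\Delta_j}\le\frac{r+\varepsilon p}{D_j}\le\frac1{\Delta_j}+1. \tag{6}
$$

We also use

$$
1/\Delta_j=\min\{w'\Sigma w:\ w\in\operatorname{range}\Omega_j,\ \delta'w=1\}. \tag{7}
$$

*The infimum.* Fix $0<x<(1+\nu'^{-1/2})^2$ and use the largest eigenvalues. By (F4), for small enough $\eta$ they all exceed $N'x$ with probability tending to one.

The corresponding right singular vectors span a uniformly distributed $r$-dimensional subspace of $\mathbb R^{N'}$. Each diagonal entry of its projector is $\mathrm{Beta}(r/2,(N'-r)/2)$, and so equals $(1+o_P(1))r/N'$. It follows that $|\Pi g_j|^2\ge(1-o_P(1))xr$ for each $j$.

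By (7),

$$
1/\Delta_j\ge\operatorname{dist}^2(\Pi g_j,\operatorname{range}\Pi\Xi_j)/\chi_j^2 .
$$

Given $\Gamma$, the range of $\Pi\Xi_j$ is a uniform $(k-1)$-dimensional subspace of the range of $\Pi$. On average it captures the fraction $(k-1)/r\to0$ of $|\Pi g_j|^2$. Since $\chi_j^2/k\to1$ in probability, (6) yields

$$
\frac k{D_j}\ge\frac{x\eta}{\eta+\varepsilon}-o_P(1). \tag{8}
$$

*The supremum.* Here $\nu'>1$. Fix $x>(1-\nu'^{-1/2})^2$ and use the smallest eigenvalues. For small $\eta$, the same argument gives $|\Pi g_j|^2\le(1+o_P(1))xr$. Substituting $w=(1,g_j'/\chi_j)'$ in (7) gives

$$
1/\Delta_j\le\varepsilon+(|\Pi g_j|^2+\varepsilon|g_j|^2)/\chi_j^2 .
$$

Therefore, by (6),

$$
\frac k{D_j}\le\frac{x\eta+\varepsilon}{\eta+\varepsil on}+o_P(1). \tag{9}
$$

The construction is symmetric in $j\le N'$. By Markov's inequality, (8) or (9) holds to within any fixed error for all but $o_P(p)$ of these indices. It thus holds for at least $N$ of them with probability tending to one. Finally let $\varepsilon\downarrow0$, let $x$ approach the relevant edge, and let $\nu'\downarrow\nu$. $\square$

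**Proof of Theorem 5.** Suppose that for each $j$ there is a vector $b$ with $R_j'b=0$ and $b-\delta\in U$. By (5), $\Delta_j\le|b-\delta|^2/(1+M)$, so the list is blind.

*Part (a).* Divide the list into at most $q$ groups of at most $\lfloor(p-1)/k\rfloor$ members. The columns in group $i$ do not span $\mathbb R^p$, so some $b_i\ne0$ is orthogonal to all of them. Choose a unit vector $\delta$ that is not orthogonal to any $b_i$, and rescale so that $\delta'b_i=1$. The span $U$ of the vectors $b_i-\delta$ has the required properties.

*Part (b).* Let $\delta$ be the unit vector that is constant and positive on the first $q+1$ coordinates and zero elsewhere. Let $U$ consist of the vectors supported on those coordinates with sum zero.

Suppose that two of those coordinates fall in the same block of $R_j$. Their weights $r_1$ and $r_2$ differ almost surely. The vector with entries $r_2$ and $-r_1$ in these two positions is annihilated by $R_j'$ and has nonzero sum. A multiple of it therefore lies in $\delta+U$.

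As $p/k\ge2$, the probability that no two of the coordinates share a block is

$$
\prod_{i=1}^q\frac{p-ip/k}{p-i}\le\prod_{i=1}^q\Big(1-\frac i{2k}\Big)\le\exp\Big(-\frac{q^2}{4k}\Big).
$$

A union bound over $j$ completes the proof. $\square$

The next two lemmas measure how much averaging reduces the noise.

**Lemma 3.** *Let $Z$ be a standard Gaussian matrix with $p$ columns, and let $Q_1,Q_2$ be $p\times l$ with orthonormal columns. Let $f$ be bounded, with $f(AO)=f(A)$ for all orthogonal $O$. Then*

$$
0\le\operatorname{Cov}\{f(ZQ_1),f(ZQ_2)\}\le\frac{\|Q_1'Q_2\|_F^2}{l}\operatorname{Var}f(ZQ_1).
$$

**Proof.** By invariance, assume that $Q_1'Q_2=\operatorname{diag}(s_1,\dots,s_l)$ with $0\le s_i\le1$. Write $f=\sum_af_a$, where $f_a$ has Hermite degree $a_i$ in column $i$. By Mehler's formula the covariance is

$$
\sum_{a\ne0}E(f_a^2)\prod_is_i^{a_i}\ge0 .
$$

Since $f$ is even in each column, only even $a_i$ occur. Each product is therefore at most the average of $s_i^2$ over the support of $a$. The weight $E(f_a^2)$ is invariant under permutations of $a$. Averaging over these permutations replaces that average by $l^{-1}\sum_is_i^2$. $\square$

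Let $P_j$ be the projector onto the column space of $\Sigma^{1/2}R_j$, and let $\bar P=m^{-1}\sum_jP_j$.

**Lemma 4.** *Consider a Haar list with $200k<p\le mk$, and let $0<\gamma<1$. With probability at least $1-3\exp(-mk/2)$, simultaneously for all $\Sigma$,*

$$
\|\bar P\|_F\le\frac{2000}\gamma\|G_{\gamma k}\|_F+4\Big(1+\frac pm\Big).
$$

**Proof.** Put $d=200k$, $N=4(m+p)$ and $\mathcal G=\{G:0\preceq G\preceq I,\ \operatorname{tr}G=d\}$. We first show that, with high probability, for every $G\in\mathcal G$ the matrices $\Omega_j'G\Omega_j$ have in total fewer than $N$ eigenvalues at most $k$. We may assume $N\le mk$.

Fix integers $0\le l_j\le k$ with sum $N$. There are at most $4^N$ choices. For $A=(A_j)$, with $A_j$ of size $k\times l_j$, use the norm $\max_j\|A_j\|$ and write

$$
\Gamma_A=[\Omega_1A_1,\dots,\Omega_mA_m].
$$

Let $\mathcal O$ be the set of those $A$ whose blocks have orthonormal columns. For $A\in\mathcal O$, the matrix $\Gamma_A$ is standard Gaussian of size $p\times N$.

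The infimum and the supremum of $\|G^{1/2}\Gamma_A\|_F$ over $\mathcal G$ are 1-Lipschitz in $\Gamma_A$. By (F2), their means lie between $\frac12\sqrt{dN}$ and $\frac32\sqrt{dN}$. Except with probability $2\exp(-dN/32)$, therefore,

$$
\tfrac14\sqrt{dN}\le\|G^{1/2}\Gamma_A\|_F\le\tfrac74\sqrt{dN}\qquad\text{for all }G\in\mathcal G. \tag{10}
$$

The set $\mathcal O$ contains a $1/16$-net of at most $33^{kN}$ points. Thus (10) holds on the nets for all choices of $(l_j)$, except with probability

$$
2\cdot4^N33^{kN}\exp(-dN/32)\le2\exp(-kN).
$$

Work on this event. Let $S_*$ be the supremum of $\|G^{1/2}\Gamma_A\|_F$ over $G\in\mathcal G$ and $A$ in the unit ball. That ball is the convex hull of $\mathcal O$, so $S_*\le\frac74\sqrt{dN}+S_*/16$. Hence $S_*\le2\sqrt{dN}$. Comparison with the nearest net point now gives

$$
\|G^{1/2}\Gamma_A\|_F^2\ge dN/64>kN\qquad(A\in\mathcal O,\ G\in\mathcal G).
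$$

If there were $N$ eigenvalues at most $k$, their eigenvectors would form an $A$ contradicting this inequality. The first claim follows.

Since $\Sigma\succeq\lambda_dG_d$, the matrices $\Omega_j'\Sigma\Omega_j$ have in total fewer than $N$ eigenvalues at most $\lambda_dk$. In

$$
P_j=\Sigma^{1/2}\Omega_j(\Omega_j'\Sigma\Omega_j)^{-1}\Omega_j'\Sigma^{1/2},
$$

split the inverse according to whether its argument's eigenvalues are at most $\lambda_dk$ or larger. This writes $P_j$ as a sum of two projectors, and correspondingly $\bar P=\bar P_{\rm small}+\bar P_{\rm large}$. We have

$$
\|\bar P_{\rm small}\|_F\le\operatorname{tr}\bar P_{\rm small}\le N/m .
$$

By (F1) and (F2), $\|\sum_j\Omega_j\Omega_j'\|\le9mk$ except with probability $\exp(-mk/2)$. Then $\bar P_{\rm large}\preceq9\Sigma/\lambda_d$, and also $\bar P_{\rm large}\preceq I$. Since $\min(1,9x)\le10x/(1+x)$, comparison of ordered eigenvalues gives

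$$
\|\bar P_{\rm large}\|_F\le10\|G_d\|_F .
$$

Finally, at an eigenvalue $\sigma$ of $\Sigma$, the eigenvalues of $G_{\gamma k}$ and $G_d$ have ratio $(\sigma+\lambda_d)/(\sigma+\lambda_{\gamma k})$, which increases in $\sigma$. So the spectrum of $G_{\gamma k}/(\gamma k)$ majorizes that of $G_d/d$. Hence $\|G_d\|_F\le(200/\gamma)\|G_{\gamma k}\|_F$. $\square$

**Proof of Theorem 2.** Given $W$, each term of $\bar\theta(v)$ is uniform on $(0,1)$. An average of uniform variables is at most $x$ with probability at most $2x$, whatever their dependence (Rüschendorf, 1982). Together with Chebyshev's inequality, this gives

$$
\hat\pi\le2\bar\theta(e),\qquad
\hat\pi\le\frac{E_v\{\bar\theta(v)-\frac12\}^2}{\{\frac12-\bar\theta(e)\}^2}\quad\text{when }\bar\theta(e)<\tfrac12. \tag{11}
$$

*Part (a).* Choose $\alpha'<\alpha/2$ with $\liminf\alpha'm/p>\gamma/(1-\sqrt\gamma)^2$. Write $\Delta=\Delta(\gamma k)$, and call $j$ *good* if $\Delta_j\ge\Delta$.

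Apply Theorem 3(a) with $N=t=\lceil\alpha'm\rceil$. With probability tending to one, at most $\alpha'm$ indices fail to be good at any alternative, and the bound of Lemma 4 holds as well. Fix any sequence of lists with these two properties, and any sequence of alternatives in $\mathcal A_n$. It suffices to show that the power tends to one. Below, $c$ and $C$ are positive constants independent of $n$.

We first separate signal from noise. Write

$$
W\Sigma^{-1/2}=Z+e\vartheta',\qquad \vartheta=\kappa^{1/2}\Sigma^{-1/2}\delta,
$$

with $Z$ standard Gaussian. Choose an orthonormal basis $[Q_j,u_j]$ of the range of $P_j$ such that $Q_j$ has $k-1$ columns, $Q_j'\vartheta=0$ and $u_j'\vartheta=\sqrt{\kappa\Delta_j}$.

Let $H_j^0$ project onto the range of $ZQ_j$. Then $H_j=H_j^0+x_jx_j'$, where $x_j$ is the unit vector along

$$
(I-H_j^0)(Zu_j+\sqrt{\kappa\Delta_j}\,e).
$$

Define $\bar\theta^0(v)$ as $\bar\theta(v)$, with $H_j^0$ in place of $H_j$ and with the same $F$.

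Stirling's formula gives $\sup F'\le C\sqrt n$. For each fixed $L$, it also gives $F'\ge c_L\sqrt n$ within distance $L/\sqrt n$ of $k/(n+1)$, for large $n$. Since $E_v(v'x_j)^4\le3/n^2$, the upper bound implies

$$
E_v\{\bar\theta^0(v)-\bar\theta(v)\}^2\le C/n .
$$

The variables $\bar\theta^0(v)$ and $\bar\theta^0(e)$ have the same law, because $Z$ is rotation invariant. By Lemma 3 their variance is at most $\|\bar P\|_F^2/(k-1)$, since $0\preceq m^{-1}\sum_jQ_jQ_j'\preceq\bar P$. By the last display their mean is $\frac12+O(n^{-1/2})$.

Put $\sigma_n=(1+\|G_{\gamma k}\|_F)/\sqrt n$. Lemma 4 now yields

$$
E\{\bar\theta^0(e)-\tfrac12\}^2+E\{\bar\theta(v)-\tfrac12\}^2\le C\sigma_n^2 . \tag{12}
$$

Next we bound the signal. Let $B_j=e'H_j^0e$. This has a beta distribution and equals $k/(n+1)+O_P(n^{-1/2})$. Conditioning on $ZQ_j$ gives

$$
(e'x_j)^2=(1-B_j)\frac{A_j}{A_j+V_j},\qquad A_j=\Big(\zeta_j+\sqrt{\kappa\Delta_j(1-B_j)}\Big)^2,
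$$

where $\zeta_j$ is standard normal and $V_j$ is chi-squared with $n+1-k$ degrees of freedom. By (2), $n\Delta\to\infty$. Thus, uniformly over good $j$,

$$
P\{(e'x_j)^2\ge c\min(\Delta,1)\}\to1. \tag{13}
$$

After passing to subsequences, there are two cases.

If $\sqrt n\Delta\to\infty$, then (13) shows that $E\{1-F(e'H_je)\}\to0$ uniformly over good $j$. Hence $\bar\theta(e)\le\alpha'+o_P(1)$. By the first bound in (11), the power tends to one.

Suppose instead that $\sqrt n\Delta$ is bounded. Fix $\eta>0$. By (13) and the lower bound on $F'$, there is $c_\eta>0$ such that, for large $n$, each good $j$ satisfies

$$
F(e'H_je)-F(B_j)\ge c_\eta\sqrt n\,\Delta
$$

with probability at least $1-\eta$. The left side is nonnegative for every $j$, and at least half of the indices are good. By Markov's inequality and (2), with probability at least $1-2\eta$,

$$
\bar\theta^0(e)-\bar\theta(e)\ge\tfrac14c_\eta\sqrt n\,\Delta\ge\tfrac14c_\eta\rho_n\sigma_n .
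$$

Since $\eta$ is arbitrary, (12) shows that $\{\frac12-\bar\theta(e)\}/\sigma_n\to\infty$ in probability. The second bound in (11), with (12), then gives $\hat\pi\to0$ in probability.

*Parts (b) and (c).* Take $q=\lceil\gamma k\rceil-1$. By Theorem 5, the list is blind at rank $q$ for all large $n$ in case (b), and with probability tending to one in case (c). Fix such an $n$ and such a list.

By (3) and $\|G_{\gamma k}\|_F\le\sqrt k$, a fixed multiple of $\delta$ places $(\delta,\Sigma_M)$ in $\mathcal A_n$ for every $M$. We still have $\max_j\Delta_j\to0$.

Choose orthonormal bases of the ranges of $\Sigma_M^{1/2}R_j$. Along a sequence $M\to\infty$ they converge to $p\times k$ matrices $Q_j^\infty$. Represent all the data sets using the same $Z$. Since $|P_j\vartheta|^2=\kappa\Delta_j\to0$, each $H_j$ converges almost surely to the projector $H_j^\infty$ onto the range of $ZQ_j^\infty$. The limiting statistic $\bar\theta_\infty$ and rotation p-value $\hat\pi_\infty$ are those of a null model. Therefore $P(\hat\pi_\infty\le\alpha)\le\alpha$.

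It remains to exclude ties. The function

$$
(v,Z)\mapsto\bar\theta_\infty(v)-\bar\theta_\infty(e)
$$

is real analytic wherever every $ZQ_j^\infty$ has full rank and all the numbers $v'H_j^\infty v$ and $e'H_j^\infty e$ lie in $(0,1)$. As $2\le k\le n-1$, the excluded set is algebraic of codimension at least two. Its complement is thus connected and has full measure.

If ties had positive probability, the function would vanish identically there. Integrating over $v$ would give $\bar\theta_\infty(e)=\frac12$ almost surely. This is impossible, because the covariances in Lemma 3 are nonnegative, so that $\operatorname{Var}\bar\theta_\infty(e)\ge1/(12m)$.

Consequently $\hat\pi\to\hat\pi_\infty$ almost surely, and

$$
\beta_n\le\limsup_{M\to\infty}P(\hat\pi\le\alpha)\le P(\hat\pi_\infty\le\alpha)\le\alpha ,
$$

where $M$ runs along the chosen sequence. $\square$
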